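# Regularizers for which constrained and penalized least squares are equivalent

Claude

*Autonomous unpublished manuscript*

## Summary

Let $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $\Phi(x)=(x-b)^TH(x-b)$ with $H$ positive definite. Consider the problems

$$(P_{1,\tau})\quad \operatorname*{argmin}_{x\in\mathbb R^n}\{\Phi(x)\ \text{ s.t. }\ \Psi(x)\le\tau\},\qquad\quad (P_{2,\lambda})\quad \operatorname*{argmin}_{x\in\operatorname{dom}\Psi}\{\Phi(x)+\lambda\Psi(x)\}.$$

If $\Psi$ is convex, each problem $(P_{1,\tau})$ with $\tau>\inf\Psi$ has a Lagrange multiplier $\lambda$. We determine all $\Psi$ for which this holds for every $b$ and every $H$ in some nonempty open set. No further regularity is assumed.

If $\operatorname{argmin}\Psi$ is nonempty and convex, then $\Psi$ must be convex. In general, $\Psi$ is assembled in an explicit way from a convex function and from convex nondecreasing functions of quadratic polynomials. Consequently, multipliers either exist for all $H$ and $b$, or they fail to exist, for suitable $b$, for every $H$ in an open dense set.

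We apply this to nonlinear inverse problems with finitely many measurements, a continuous forward map, and a regularizer with closed compact level sets and a unique minimizer. The equation of Morozov's discrepancy principle is solvable for all data, all intermediate residual levels and an open set of matrices $H$ exactly when the problem is convex in the data variables.

## 1 Introduction and overview

### 1.1 Definitions and conventions

Throughout, $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc). We set

$$D:=\operatorname{dom}\Psi,\qquad m:=\inf\Psi\in[-\infty,+\infty),\qquad I:=(m,+\infty),\qquad S_\tau:=\operatorname{lev}_\tau\Psi=\{\Psi\le\tau\}.$$

The convex hull is denoted by $\operatorname{co}$, the indicator function of $S$ by $\iota_S$, and the set of proper convex lsc functions by $\Gamma_0(\mathbb R^n)$. A **chord** of a set is a segment joining two distinct points of it. Components are connected components.

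For a symmetric matrix $H$ we write $H[w]:=w^THw$. A **weight** is a symmetric positive definite matrix. A **data term** with weight $H$ and datum $b$ is a function $\Phi=H[\,\cdot-b]+\text{const}$. The data terms form an open convex cone in the space $\mathcal P$ of polynomials of degree at most two. For $\tau\in I$ let

$$v_\Phi(\tau):=\min_{S_\tau}\Phi,\qquad Z(\Phi,\tau):={\rm SOL}(P_{1,\tau}),$$

where SOL denotes the solver set. We say that constraints and penalizers are **equivalent** for $\Phi$ if the following conditions hold. By Lemma 2.1 each of them implies the others.

- **(E1)** For every $\tau\in I$ there is a $\lambda\ge0$ such that each $x\in Z(\Phi,\tau)$ solves $(P_{2,\lambda})$ and satisfies $\lambda(\Psi(x)-\tau)=0$.
- **(E2)** For every $\sigma$ with $\inf_I v_\Phi<\sigma<\sup_I v_\Phi$ there are $\lambda>0$ and a solution $x$ of $(P_{2,\lambda})$ with $\Phi(x)=\sigma$.
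- **(E3)** The function $v_\Phi$ is convex on $I$.

Condition (E2) is the solvability of Morozov's discrepancy equation. A weight is **admissible** for $\Psi$ if equivalence holds for all data terms with this weight.

### 1.2 Motivation from image restoration

An injective operator $A$ and noise with covariance $\Sigma$ lead to a least squares data term with weight $A^T\Sigma^{-1}A$. Prior knowledge usually concerns the level $\tau$ or the residual $\sigma$, while many algorithms solve $(P_{2,\lambda})$. One therefore wants to translate between the parameters.

Ciak, Shafei and Steidl [7] and Ciak [6, Chapter 4] did this for seminorms $\Psi$ and a class of convex data terms. Under nondegeneracy assumptions they showed that the two families of solver sets agree up to an order reversing change of parameter. Many regularizers in use are not convex, however. Examples are $\ell_p$ terms with $p<1$, the Potts model and nonconvex variants of total variation. For which of them does such a translation exist?

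Lorenz and Worliczek [10] give a nonconvex example in which a constrained solution is not a penalized one, and Nikolova [11] compares the two families for $\ell_0$. For nonlinear operators, sufficient conditions for relaxed forms of the discrepancy principle appear in [3, 9].

On the other hand, convexity is not necessary. By Yakubovich's S-lemma [12], every weight is admissible for every quadratic polynomial. Related exactness results cover nonintersecting quadratic constraints [14], and [4] characterizes an analogous property for two quadratic constraints. For one general pair $(\Phi,\Psi)$, multipliers are described through the joint image of the two functions, cf. [8]; condition (E3) is a criterion of this type. These results do not identify the regularizers for which equivalence holds as the data vary.

### 1.3 Contributions

Our main result, Theorem 5.1, reads as follows.

> *For a proper lsc function $\Psi$, the set of admissible weights has an interior point if and only if every weight is admissible. This happens if and only if $\Psi$, restricted to the affine hull of its domain, is convex up to hills in the sense of Definition 2.4.*

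A hill is essentially a convex nondecreasing function of one nonconvex quadratic polynomial. Thus convexity and the S-lemma account for all cases. Only the data term is varied, and its weight may stay arbitrarily close to the identity. The regularizer is a single fixed function, which may be discontinuous and may have a nonconvex domain.

If $\operatorname{argmin}\Psi$ is nonempty and convex, as in the imaging examples above, only convex functions remain (Corollary 5.2). Corollary 5.4 treats nonlinear forward maps. Example 5.3 shows that the open set of weights cannot be replaced by a single weight.

The results concern quadratic data terms on a finite dimensional data space and exact equivalence. They do not estimate the size of a duality gap.

### 1.4 Overview

Section 2 introduces hills and proves sufficiency. Section 3 shows that, for an open set of admissible weights, two solutions of a constrained problem move apart along a fixed line as $\tau$ decreases. In Section 4 this yields a separation of variables, from which a quadratic polynomial emerges. Section 5 contains the main theorem and its consequences. Four elementary details are placed in the Appendix.

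## 2 Penalizers and constraints without convexity

We first recall the standard relation between the three conditions. Then we describe the regularizers that appear in the main theorem.

### 2.1 Three forms of equivalence

**Lemma 2.1.** *Conditions (E1), (E2) and (E3) are equivalent. If they hold, every $\lambda\in-\partial v_\Phi(\tau)$ has the property in (E1); we call it a* **multiplier** *at $\tau$. If they fail, then (E2) fails on an open interval of values $\sigma$.*

*Proof.* Write $v=v_\Phi$. Assume (E3) and let $-\lambda\in\partial v(\tau)$. Since $v$ is nonincreasing, $\lambda\ge0$. For $x\in D$ and $\tau'>\Psi(x)$ we have $\Phi(x)\ge v(\tau')\ge v(\tau)-\lambda(\tau'-\tau)$. Hence

$$\Phi+\lambda\Psi\ge v(\tau)+\lambda\tau\quad\text{on }D,\tag{1}$$

which gives (E1). By continuity every $\sigma$ in (E2) is a value $v(\tau)$. The multipliers at this $\tau$ are positive, so (E2) follows.

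Conversely, (E1) implies (1). Then $v$ has a supporting line at every $\tau$ and is convex.

Finally let (E3) fail. There are $\tau_1,\tau_2\in I$ and a convex combination $\tau=(1-\theta)\tau_1+\theta\tau_2$ with

$$\bar v:=(1-\theta)v(\tau_1)+\theta v(\tau_2)<v(\tau).$$

Suppose that $x$ solves $(P_{2,\lambda})$ and $\Phi(x)=\sigma\in(\bar v,v(\tau))$. Then $\Psi(x)>\tau$, so $\sigma+\lambda\tau\le v(\tau_i)+\lambda\tau_i$ for $i=1,2$. Averaging gives the contradiction $\sigma\le\bar v$. ∎

**Remark 2.2.** If $\Psi$ is finite and continuous, (E1) just says that every ${\rm SOL}(P_{1,\tau})$, $\tau\in I$, is contained in some ${\rm SOL}(P_{2,\lambda})$. Indeed, a solution with $\Psi(x)<\tau$ must equal $b$, and then $\lambda=0$ works.

### 2.2 Functions which are convex up to hills

**Definition 2.3.** Let $Q\in\mathcal P$ be nonconvex, let $c,\beta\in[-\infty,+\infty)$, and let $W$ be a component of $\{Q>c\}$. A **profile** is a convex nondecreasing lsc function $h:(c,+\infty)\to(\beta,+\infty]$ with $h(s)\to\beta$ as $s\downarrow c$. We call $\Psi$ a **hill** on $W$ with **base level** $\beta$ in either of two cases:

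1. $\Psi=h\circ Q$ on $W$ for a profile $h$.
2. For some $\gamma>c$ the set $W\cap\{Q>\gamma\}$ has two components $W_1,W_2$. Moreover $\Psi=h_1\circ Q$ on $W\setminus W_2$ and $\Psi=h_2\circ Q$ on $W\setminus W_1$, with profiles that agree on $(c,\gamma]$.

On $\partial W$ we have $Q=c$, and hence $\Psi\le\beta$ by lower semicontinuity.

**Definition 2.4.** The function $\Psi$ is **convex up to hills** if one of the following holds:

a) $\Psi$ is a hill on $\mathbb R^n$ with base level $-\infty$.

b) There are $F\in\Gamma_0(\mathbb R^n)$ and a possibly empty family of disjoint open sets $W^{(j)}\subseteq\operatorname{argmin}F$ such that

- $\Psi=F$ outside $\operatorname{argmin}F$,
- $\Psi$ is a hill with base level $\min F$ on each $W^{(j)}$,
- $\Psi$ takes only the values $\min F$ and $+\infty$ on the rest of $\operatorname{argmin}F$.

Different hills may have different polynomials and profiles.

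**Example 2.5.** Nonconvex quadratic polynomials and $-\|x\|_2^{1/2}$ are of type a). So is $x_1x_2+(x_1)_+(x_2)_+$, which needs two profiles. The double well $(\|x\|_2^2-1)^2$ is of type b), with one hill on the open unit ball. The function $|x_1x_2|$ on $\mathbb R^2$ has four hills over $F=0$. Indicator functions of nonempty closed sets are of type b) with no hills.

We use the S-lemma in the following form [12]: if $p,Q\in\mathcal P$, if $Q$ is negative somewhere, and if $p\ge0$ on $\{Q\le0\}$, then $p+\lambda Q\ge0$ on $\mathbb R^n$ for some $\lambda\ge0$.

**Proposition 2.6.** *If $\Psi$ is convex up to hills, then every weight is admissible.*

*Proof.* Let $\Phi$ be a data term with datum $b$.

1\. Suppose that $b$ lies in the set $W$ of a hill with profile $h$. If there are two profiles, number them so that $b\notin W_2$ and put $h=h_1$. The function

$$s(\tau):=\max\{s>c:h(s)\le\tau\}$$

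is finite and concave on $I$. Let $E=\{\Phi<r\}$ be nonempty, so that $E$ is connected and contains $b$. We claim that

$$\Psi>\tau\text{ on }E\iff Q>s(\tau)\text{ on }E.$$

Either condition keeps $E$ away from $\partial W$ and thus forces $E\subseteq W$. For one profile this proves the claim. For two profiles, if $E$ meets $W_2$ then it contains a point of $\partial W_2$. At that point $Q=\gamma$ and $\Psi=h(\gamma)$, whereas $Q>\gamma$ and $\Psi\ge h(\gamma)$ on $W_2$. So both conditions can be tested on $E\setminus W_2$, where they coincide.

It follows that $v_\Phi=w\circ s$, where $w(t):=\min\{\Phi(x):Q(x)\le t\}$. As $Q$ is unbounded below, the S-lemma provides a supporting line of $w$ at every real $t$. Hence $w$ is convex and nonincreasing, and $v_\Phi$ is convex.

2\. Suppose that $b$ lies in no hill, so that we are in case b). No $x\in Z(\Phi,\tau)$ lies in a set $W^{(j)}$. Otherwise the segment $(x,b]$ would meet $\partial W^{(j)}$ in a feasible point with a smaller value of $\Phi$. Thus $\Psi=F$ at all constrained solutions. If all of them minimize $F$, then $v_\Phi$ is constant.

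Otherwise some $x_0\in Z(\Phi,\tau_0)$ lies in the open set $\{F>\inf F\}$, where $\Psi=F$. It is a local, hence global, minimizer of $\Phi$ on $\{F\le\tau_0\}$. For $\tau\in I$ let $x_\tau$ minimize $\Phi$ on $\{F\le\tau\}$. If $F(x_\tau)=\inf F$, the constraint would be inactive. Then $x_\tau$ would minimize $\Phi$ on $\operatorname{dom}F$ and would equal $x_0$, a contradiction. So $\Psi(x_\tau)=F(x_\tau)$. Since $\Psi\ge F$, the function $v_\Phi$ equals the value function of the convex problem for $F$, which is convex. ∎

## 3 Chords of the solver sets

Admissibility is invariant under multiplying a weight by a positive number. In Sections 3 and 4 we assume that **$\mathcal H$ is a nonempty open convex cone of admissible weights**. We denote by $\mathcal Q\subset\mathcal P$ the open convex cone of data terms with weights in $\mathcal H$. The aim of this section is the following theorem.

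**Theorem 3.1.** *Let $\Phi\in\mathcal Q$ and $m<\tau'<\tau$. Every chord of $Z(\Phi,\tau)$ is contained in a chord of $Z(\Phi,\tau')$.*

Before the proof we normalize $\Psi$ and study penalized problems with few solutions.

### 3.1 A normalization

Replacing $\Psi$ by $e^\Psi$ merely relabels the solver sets and turns $v_\Phi$ into $v_\Phi\circ\log$. This function is convex. As the logarithm is strictly concave, it is constant on each interval on which it is affine. Within Section 3 we may therefore assume that $\Psi\ge0$ and that no $v_\Phi$, $\Phi\in\mathcal Q$, is affine with negative slope on an interval.

For $\Phi\in\mathcal Q$ put $M(\Phi):=\operatorname{argmin}(\Phi+\Psi)$. By Detail 1, the map $M$ has nonempty values, is locally bounded and has a closed graph. Moreover,

$$\Phi\text{ and }\Psi\text{ are constant on }M(\Phi).\tag{2}$$

Indeed, $v_\Phi(\tau)\ge\min(\Phi+\Psi)-\tau$ on $I$. If $\Psi$ took two values on $M(\Phi)$, convexity would force equality between them, contrary to the normalization.

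By (2) and the strict convexity of $\Phi$, no three points of $M(\Phi)$ are collinear. Together with Lemma 2.1, statement (2) also gives

$$Z(\Phi,\tau)=M(\Phi/\lambda)\quad\text{if }\lambda>0\text{ is a multiplier at }\tau.\tag{3}$$

### 3.2 Isolated minimizers

**Lemma 3.2.** *Let $\Phi\in\mathcal Q$ and $x\in M(\Phi)$. Suppose that $Y:=M(\Phi)\setminus\{x\}$ is nonempty and $0<3\rho<\operatorname{dist}(x,Y)$. For all $t$ near $1$, the part of $M(t\Phi)$ within distance $\rho$ of $x$ is nonempty and lies on the line through $x$ and $y$, for every $y\in Y$.*

*Proof.* Put $e:=\|\cdot-x\|_2^2$, $K_1:=\{e\le\rho^2\}$, $K_2:=\{e\ge9\rho^2\}$ and

$$\Delta(p):=\min_{K_2}(p+\Psi)-\min_{K_1}(p+\Psi),\qquad p\in\mathcal Q.$$

The function $\Delta$ is continuous, $\Delta(\Phi)=0$, and

$$\Delta(p+se)\ge\Delta(p)+8\rho^2s\qquad(s\ge0,\ p+se\in\mathcal Q).\tag{4}$$

For $p$ near $\Phi$ we have $M(p)\subseteq K_1\cup K_2$. If in addition $\Delta(p)=0$, the minimizers on both $K_i$ belong to $M(p)$, and $p$ is constant there by (2). Detail 1, applied in the directions $\pm p$, gives

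$$\Delta((1+\varepsilon)p)=o(\varepsilon)\qquad(\varepsilon\to0).\tag{5}$$

Fix a small $\eta>0$. For $p$ in a neighborhood of $\Phi$ and $t$ in a fixed open interval $J\ni1$, continuity and (4) yield a unique $s(t)\in(-\eta,\eta)$ with $\Delta(t(p+s(t)e))=0$. By (4) and (5),

$$8\rho^2t'\,|s(t')-s(t)|\le|\Delta(t'(p+s(t)e))|=o(t'-t).$$

Thus $s$ has derivative zero everywhere on $J$ and is constant. Consequently, **the sign of $\Delta(tp)$ does not depend on $t\in J$**. In particular $\Delta(t\Phi)=0$, so $M(t\Phi)$ meets both $K_i$.

Suppose that $x'\in M(t\Phi)\cap K_1$ is not on the line through $x$ and some $y\in Y$. Then $x-x'$ and $y-x'$ are linearly independent. So there is a positive definite $P$ such that $r:=P[\,\cdot-x']$ satisfies $r(y)<r(x)$. For small $\varepsilon>0$, Detail 1 gives

$$\Delta(\Phi+\varepsilon r)=\varepsilon\big(\min_Yr-r(x)\big)+o(\varepsilon)<0,$$

$$\Delta(t(\Phi+\varepsilon r))=\varepsilon t\min_{M(t\Phi)\cap K_2}r+o(\varepsilon)>0.$$

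This contradicts the invariance of the sign. ∎

### 3.3 Regular data terms

We call $\Phi\in\mathcal Q$ **regular** if $M(t\Phi)$ has at most three points for every $t>0$. We need a classical result [1, 2]: for a finite concave function on an open convex subset of $\mathbb R^N$, the set of points whose superdifferential has dimension at least $d$ has Hausdorff dimension at most $N-d$.

**Lemma 3.3.**

i) *Let $\ell$ be affine. For almost every $\Phi\in\mathcal Q$, all $\Phi+s\ell$ with $s\in\mathbb R$ are regular.*

ii) *If $\Phi$ is regular and $0<t\le1$, every chord of $M(\Phi)$ is contained in a chord of $M(t\Phi)$.*

*Proof.* i) Evaluation at a point of $M(p)$ is a supergradient of the concave function $p\mapsto\min(p+\Psi)$. Evaluations at four points, no three of them collinear, are linearly independent on $\mathcal P$. Indeed, a suitable product of two affine functions vanishes at any three of them but not at the fourth.

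So the set $\mathcal B$ of all $p\in\mathcal Q$ with at least four points in $M(p)$ has Hausdorff dimension at most $\dim\mathcal P-3$. Hence

$$\{tp-s\ell:\ p\in\mathcal B,\ t>0,\ s\in\mathbb R\}$$

is a null set. Every $\Phi$ outside it has the required property.

ii) Suppose first that some $M(t_1\Phi)$ consists of three points $x,y,z$. The lines through $x,y$ and through $x,z$ meet only at $x$. By Lemma 3.2, $x$ belongs to $M(t\Phi)$ for $t$ near $t_1$, and so do $y$ and $z$. By regularity this argument applies whenever $\{x,y,z\}\subseteq M(t\Phi)$. The set of such $t$ is thus open and closed in $(0,+\infty)$, and $M(t\Phi)$ is constant.

Otherwise every $M(t\Phi)$ has at most two points. Let $M(\Phi)=\{x,y\}$ with $x\ne y$, and let $L$ be the line through these points. By Lemma 3.2 the set

$$J:=\{t\in(0,1]:M(t\Phi)\text{ consists of two points of }L\}$$

is open in $(0,1]$. Adding the two optimality inequalities shows that the value of $\Phi$ on $M(t\Phi)$ is at least $\Phi(x)=\Phi(y)$. For $t\in J$, the chord of $M(t\Phi)$ therefore contains $[x,y]$. Its endpoints cannot merge in a limit, so $J$ is also closed. Hence $J=(0,1]$. ∎

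### 3.4 Proof of Theorem 3.1

Let $[x,y]$ be a chord of $Z(\Phi,\tau)$, let $L$ be its line, and let $\lambda\ge0$ be a multiplier at $\tau$. We first show that

$$[x,y]\text{ is contained in a chord of }M(\Phi/\mu)\text{ for every }\mu>\lambda.\tag{6}$$

Put $g:=\lambda\Psi$ if $\lambda>0$, and $g:=\iota_{\overline D}$ if $\lambda=0$. Then $x$ and $y$ minimize $\Phi+g$, and $\Phi$ is constant on the set of minimizers. Since $M$ is locally bounded with closed graph, it suffices to prove (6) for $\Phi+\varepsilon\operatorname{dist}(\cdot,L)^2$ with small $\varepsilon>0$. In proving (6) we may thus assume that $\operatorname{argmin}(\Phi+g)=\{x,y\}$.

Choose an affine function $\ell$ and closed balls $K_x,K_y$ around $x,y$ with $\ell\le-1$ on $K_x$ and $\ell\ge1$ on $K_y$. Take $0<\lambda_j\to\lambda$ and $\Phi_j\to\Phi$, with each $\Phi_j$ as in Lemma 3.3 i). The continuous function

$$s\mapsto\min_{K_y}(\Phi_j+s\ell+\lambda_j\Psi)-\min_{K_x}(\Phi_j+s\ell+\lambda_j\Psi)$$

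increases with slope at least $2$. By Detail 2 its value at $0$ tends to zero. It therefore has a zero $s_j$ with $s_j\to0$.

The data terms $\tilde\Phi_j:=\Phi_j+s_j\ell$ are regular. By Detail 2, the set $M(\tilde\Phi_j/\lambda_j)$ lies in $K_x\cup K_y$ for large $j$. By the choice of $s_j$ it meets both balls, in points $x_j\to x$ and $y_j\to y$. Lemma 3.3 ii) places $[x_j,y_j]$ in a chord of $M(\tilde\Phi_j/\mu)$ for large $j$. Passing to a convergent subsequence of the endpoints proves (6).

Now let $\lambda'\ge\lambda$ be a multiplier at $\tau'$. If $\lambda'>\lambda$, the theorem follows from (3) and (6).

If $\lambda'=\lambda$, then $v_\Phi$ is affine on $[\tau',\tau]$. By the normalization $\lambda=0$, so $v_\Phi(\tau')=\inf_D\Phi$. Every $z\in M(\Phi/\mu)$ satisfies $\Phi(z)+\mu\Psi(z)\le v_\Phi(\tau')+\mu\tau'$, and hence

$$\Psi(z)\le\tau',\qquad\Phi(z)\le v_\Phi(\tau')+\mu\tau'.$$

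As $\mu\downarrow0$, the endpoints of the chords in (6) therefore accumulate in $Z(\Phi,\tau')$. This gives the required chord. ∎

## 4 The power function of a level set

We return to the original $\Psi$ and assume in this section that $n\ge1$ and $\operatorname{aff}D=\mathbb R^n$. The first subsection introduces a function of the level, the weight and the position. The second shows that its variables separate.

### 4.1 Definition and first properties

For $\tau\in I$, $H\in\mathcal H$ and $z\in\mathbb R^n$ define the **power function**

$$\Pi_\tau(H,z):=\sup\{v_\Phi(\tau)-\Phi(z):\ \Phi\text{ has weight }H\}=\sup_{a\in\mathbb R^n}\min_{x\in S_\tau}\big(H[x-z]+\langle a,x-z\rangle\big).$$

The function $\Pi_\tau(H,\cdot)+H[\cdot]$ is the closed convex hull of $H[\cdot]+\iota_{S_\tau}$. This lifting is familiar from Delaunay decompositions and from Asplund's work on Chebyshev sets [5].

**Lemma 4.1.**

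i) *$\Pi_\tau(H,z)\ge0$, with equality exactly for $z\in S_\tau$.*

ii) *$\Pi_\tau(H,z)$ is convex and nonincreasing in $\tau$, and concave in $H$. The function $\Pi_\tau(H,\cdot)+H[\cdot]$ belongs to $\Gamma_0(\mathbb R^n)$ and is finite on $\operatorname{co}S_\tau$.*

iii) *Let $\Phi$ have weight $H$, and let $z=\sum\theta_ix_i$ be a convex combination of points of $Z(\Phi,\tau)$. Then $\Pi_\tau(H,z)=v_\Phi(\tau)-\Phi(z)$. The matrix $\sum\theta_i(x_i-z)(x_i-z)^T$ is a supergradient of $\Pi_\tau(\cdot,z)$ at $H$. The vector $2Hz-\nabla\Phi(z)$ is a subgradient of $\Pi_\tau(H,\cdot)+H[\cdot]$ at $z$.*

iv) *If $z\in\operatorname{int}\operatorname{co}S_\tau$, then $z\in\operatorname{co}Z(\Phi,\tau)$ for some $\Phi$ with weight $H$.*

*Proof.* For i) take $a=0$, and take $x=z$ if $z\in S_\tau$. The convexity statements in ii) hold because we take suprema of convex functions of $\tau$ and of affine functions of $z$. Concavity in $H$ holds because the inner minimum is jointly concave in $(H,a)$.

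For a convex combination $z=\sum\theta_ix_i$ of points of $S_\tau$, averaging gives

$$\Pi_\tau(H',z)\le\sum\theta_iH'[x_i-z]\qquad\text{for all }H'\in\mathcal H.$$

This proves the finiteness in ii). In the situation of iii), the right side at $H'=H$ equals $v_\Phi(\tau)-\Phi(z)$. So equality holds and $\Phi$ attains the supremum, which proves iii).

In iv) the inner minimum tends to $-\infty$ as $\|a\|_2\to\infty$, so some $\Phi$ attains the supremum. By Detail 1 we have $\min_{x\in Z(\Phi,\tau)}\langle a,x-z\rangle\le0$ for all $a$. Hence $z$ lies in the compact set $\operatorname{co}Z(\Phi,\tau)$. ∎

Let $F$ be the supremum of all affine minorants of $\Psi$. Either $F\in\Gamma_0(\mathbb R^n)$ or $F\equiv-\infty$, and always $m\le F\le\Psi$. Put

$$C:=\operatorname{int}\operatorname{co}D\ne\emptyset,\qquad\Omega:=\{z\in C:F(z)<\Psi(z)\}.$$

The set $\Omega$ is open because $F$ is continuous on $C$ and $\Psi$ is lsc.

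**Lemma 4.2.** *We have $F=m$ on $\Omega$, and $\Omega\subseteq\operatorname{int}\operatorname{co}S_\tau$ for every $\tau\in I$.*

*Proof.* We first show that

$$z\in C,\ F(z)<\tau\quad\Longrightarrow\quad z\in\operatorname{int}\operatorname{co}S_\tau.\tag{7}$$

Otherwise there is a linear $\ell\ne0$ with $\ell\ge\ell(z)$ on $S_\tau$. The function $t\mapsto\inf_{S_t}\ell$ is the decreasing limit of the convex functions $v_{\ell+\varepsilon H[\cdot]}$ as $\varepsilon\downarrow0$. It is finite at $\tau$, hence finite and convex on $I$. As in (1) we obtain $\lambda\ge0$ with

$$\ell+\lambda\Psi\ge\ell(z)+\lambda\tau\quad\text{on }D.$$

Since $z\in C$, we have $\lambda>0$. Thus $\Psi$ has an affine minorant with value $\tau$ at $z$, contradicting $F(z)<\tau$.

Now let $z\in\Omega$ and choose $F(z)<\tau<\Psi(z)$. By (7) and Lemma 4.1 iv), $z\in\operatorname{co}Z(\Phi,\tau)$ for some $\Phi\in\mathcal Q$. Since $z\notin S_\tau$, this solver set has at least two points. Theorem 3.1 gives $z\in\operatorname{co}Z(\Phi,\tau')$, and hence $F(z)\le\tau'$, for every $\tau'\in(m,\tau)$. So $F(z)=m$, and (7) completes the proof. ∎

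### 4.2 Separation of variables

**Theorem 4.3.** *Let $m<\tau'<\tau$, and let $V$ be a component of the open set $\Omega\cap\{\Psi>\tau\}$.*

i) *The difference $k(H):=\Pi_{\tau'}(H,z)-\Pi_\tau(H,z)$ does not depend on $z\in V$.*

ii) *If $k\not\equiv0$, then $k>0$ on $\mathcal H$. In this case there is a nonconvex $G\in\mathcal P$ such that $\Pi_\tau(H,z)=k(H)G(z)$ on $\mathcal H\times V$, and $V$ is a component of $\{G>0\}$.*

*Proof.* 1. Let $H\in\mathcal H$ and $z\in V$. Lemmas 4.1 and 4.2 provide $\Phi$ with weight $H$ and a convex combination

$$z=\sum\theta_ix_i,\qquad\theta_i>0,\quad x_i\in Z:=Z(\Phi,\tau).$$

The set $Z$ has at least two points, so $z\in\operatorname{co}Z(\Phi,\tau')$ by Theorem 3.1. By Lemma 4.1 iii), the convex functions $\Pi_\tau(H,\cdot)+H[\cdot]$ and $\Pi_{\tau'}(H,\cdot)+H[\cdot]$ have a common subgradient at every point of $V$. Their difference is locally Lipschitz with zero gradient almost everywhere. This proves i), and also

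$$k(H)=v_\Phi(\tau')-v_\Phi(\tau).$$

2\. Fix $z\in V$ and suppose that $\Pi_\tau(\cdot,z)$ and $\Pi_{\tau'}(\cdot,z)$ are both differentiable at $H$. By concavity this holds for almost every $H$.

For each $i$ choose any $y_i\in Z\setminus\{x_i\}$, and let $u_i$ be parallel to $y_i-x_i$ with $H[u_i]=1$. By Theorem 3.1, $x_i$ lies on a chord $[x_i-\beta_iu_i,\,x_i+\alpha_iu_i]$ of $Z(\Phi,\tau')$. Since

$$\Phi(x_i+su_i)=v_\Phi(\tau')+(s-\alpha_i)(s+\beta_i),$$

we have $\alpha_i\beta_i=k(H)$. The probability measure on the two endpoints with mean $x_i$ thus has covariance $k(H)u_iu_i^T$. Replacing each $x_i$ by this measure and using Lemma 4.1 iii) at both levels, we obtain

$$\nabla_H\Pi_{\tau'}(H,z)=\nabla_H\Pi_\tau(H,z)+k(H)\sum\theta_iu_iu_i^T.\tag{8}$$

If $k(H)=0$, the two power functions have the same value and the same gradient at $H$.

If $k(H)>0$, then (8) shows that $u_1u_1^T$ does not depend on the choice of $y_1$. So $Z$ lies on a line and consists of exactly two points. Writing $u=u_1$, we conclude that

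$$z\text{ is an inner point of a chord of }Z\text{ parallel to }u,\qquad\frac{\nabla_H\Pi_\tau}{\Pi_\tau}=uu^T=\frac{\nabla_H\Pi_{\tau'}}{\Pi_{\tau'}}.\tag{9}$$

In both cases the locally Lipschitz function $\log\Pi_{\tau'}(\cdot,z)-\log\Pi_\tau(\cdot,z)$ has zero gradient at $H$. It is therefore constant on $\mathcal H$. In other words, $k(H)/\Pi_\tau(H,z)$ depends only on $z$.

Assume from now on that $k\not\equiv0$. It follows that $k$ is positive and concave, and that

$$\Pi_\tau(H,z)=k(H)G(z),\qquad\Pi_{\tau'}(H,z)=k(H)(G(z)+1)$$

for a positive continuous function $G$ on $V$.

3\. We show that $G$ is a quadratic polynomial. Let $k$ be differentiable at $H$. Then (9) holds for every $z\in V$, and the direction $u$ is independent of $z$ because $uu^T=\nabla k(H)/k(H)$. Along the chord in (9), Lemma 4.1 iii) gives

$$\Pi_\tau(H,\cdot)=v_\Phi(\tau)-\Phi.\tag{10}$$

Thus $k(H)G+H[\cdot]$ is locally convex on $V$, and it is affine on every segment in $V$ parallel to $u$.

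Both properties survive convolution with a nonnegative mollifier. Let $G_\delta$ be such a mollification, and put $B:=-\frac12\nabla^2G_\delta(z)$ at any point where it is defined. Then

$$H-k(H)B\ \text{ is positive semidefinite and singular.}\tag{11}$$

This holds for almost every $H\in\mathcal H$, and by continuity for all of them. By Detail 3, property (11) determines $B$. So $B$ depends neither on $z$ nor on $\delta$. Letting $\delta\downarrow0$, we find that $G+B[\cdot]$ is affine on the connected set $V$. By (11) the matrix $B$ has a positive eigenvalue. Hence $G$ extends to a nonconvex polynomial in $\mathcal P$.

4\. It remains to show that $V$ is closed in $\{G>0\}$. Detail 3 gives $n$ linearly independent directions $u$ with the following property: for some $H\in\mathcal H$ we have $k(H)=1$, the function $k$ is differentiable at $H$, and $H-B$ has kernel $\mathbb Ru$.

For such an $H$, the chord in (9) through any $z\in V$ is parallel to this $u$, since $G+H[\cdot]$ is affine in no other direction. By (10), its endpoints are the two zeros of $G$ on $z+\mathbb Ru$. These zeros therefore belong to $S_\tau$.

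As $S_\tau$ is closed, the same is true for each $z\in\overline V$ with $G(z)>0$. The zeros lie on opposite sides of $z$, so $z\in\operatorname{int}\operatorname{co}S_\tau\subseteq C$. The power function is continuous at $z$, which gives $\Pi_\tau(H,z)=k(H)G(z)>0$. Hence $\Psi(z)>\tau\ge F(z)$. So $z\in\Omega\cap\{\Psi>\tau\}$, and thus $z\in V$. ∎

## 5 Characterization of the regularizers

We now assemble the polynomials of Theorem 4.3 into hills. Afterwards we draw conclusions for linear and nonlinear restoration problems.

### 5.1 The main theorem

**Theorem 5.1.** *For a proper lsc function $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ the following are equivalent:*

i) *The set of admissible weights has an interior point.*

ii) *Every weight is admissible.*

iii) *The restriction of $\Psi$ to $\operatorname{aff}(\operatorname{dom}\Psi)$ is convex up to hills.*

*Proof.* Data terms with weight $H$ restrict to precisely the data terms on $\operatorname{aff}D$ with the restricted weight. Restriction of weights is continuous, open and surjective. We may therefore assume $\operatorname{aff}D=\mathbb R^n$, and the case $n=0$ is trivial.

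Proposition 2.6 gives iii) ⇒ ii), and ii) ⇒ i) is clear. Assume i), so that Section 4 applies. Fix $H\in\mathcal H$ and abbreviate $\Pi_\tau(z):=\Pi_\tau(H,z)$.

Let $W$ be a component of $\Omega$. For $z\in W$ and $m<\tau<\Psi(z)$ let $V_\tau(z)$ be the component of $\Omega\cap\{\Psi>\tau\}$ containing $z$. These sets increase to $W$ as $\tau\downarrow m$, because the minimum of $\Psi$ on a compact path in $W$ exceeds $m$.

Call $W$ a **hole** if $\Pi_\tau(z)$ is independent of $\tau\in I$ for every $z\in W$. By Lemma 4.1 i), $\Psi=+\infty$ on a hole.

1\. *If $W$ is not a hole, it is a component of a set $\{Q>c\}$.*

Choose $z_0\in W$ such that $\tau\mapsto\Pi_\tau(z_0)$ is not constant. Being convex and nonincreasing, this function decreases strictly on some interval $(m,\tau_0)$ with $\tau_0\le\Psi(z_0)$. Theorem 4.3 ii) applies to $V_\tau(z_0)$ for every $\tau$ in this interval. By part i), the resulting polynomials $\Pi_\tau$ differ only by constants.

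So there are a nonconvex $Q\in\mathcal P$ and a strictly increasing concave function $c_0$ on $(m,\tau_0)$ such that $\Pi_\tau=Q-c_0(\tau)$ on $V_\tau(z_0)$, and this set is a component of $\{Q>c_0(\tau)\}$. Put $c:=\lim_{\tau\downarrow m}c_0(\tau)$. Taking the union over $\tau$ shows that $W$ is a component of $\{Q>c\}$. If $m=-\infty$, concavity gives $c=-\infty$ and $W=\mathbb R^n$.

2\. *On such a component, $\Psi$ is a hill with base level $m$.*

For $z\in W$ put

$$c_z(\tau):=Q(z)-\Pi_\tau(z),\qquad\tau\in I.$$

This function is finite, concave and nondecreasing. It agrees with $c_0$ for small $\tau$, and it equals $Q(z)$ exactly for $\tau\ge\Psi(z)$.

Let $\tau<\Psi(z)$. Theorem 4.3 i), with a sufficiently small $\tau'$, gives $\Pi_\tau=Q-c_z(\tau)$ on $V_\tau(z)$. Since $\Pi_\tau$ is continuous on $W$ and vanishes exactly on $S_\tau$, we see that

$$V_\tau(z)\text{ is a component of }W\cap\{Q>c_z(\tau)\},\qquad c_{z'}(\tau)=c_z(\tau)\ \text{ for }z'\in V_\tau(z).\tag{12}$$

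For $c<s\le Q(z)$ define

$$h_z(s):=\inf\{\tau\in I:c_z(\tau)\ge s\}\in(m,+\infty].$$

For $\tau\in I$ we have $h_z(s)\le\tau$ if and only if $s\le c_z(\tau)$. Hence $h_z$ is convex, nondecreasing and lsc. It tends to $m$ as $s\downarrow c$, and $h_z(Q(z))=\Psi(z)$.

Suppose that $z,z'$ lie in the same component of $W\cap\{Q>s\}$. If $c_z(\tau)<s$, then $\tau<\Psi(z)$, and (12) gives $c_{z'}(\tau)=c_z(\tau)$. By symmetry, $h_z(s)=h_{z'}(s)$.

If all nonempty sets $W\cap\{Q>s\}$ are connected, the left-continuous functions $h_z$ therefore agree wherever two of them are defined. Extended by $+\infty$ beyond $Q(W)$, they form one profile. Otherwise, by Detail 4, there is a $\gamma>c$ such that these sets are connected for $s<\gamma$, while for $s\ge\gamma$ they have one component in each of the two components $W_1,W_2$ of $W\cap\{Q>\gamma\}$. Joining the $h_z$ separately over $W\setminus W_2$ and $W\setminus W_1$ gives the second case of Definition 2.3.

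3\. *The remaining points.*

We use that a function in $\Gamma_0(\mathbb R^n)$ equals, at any point, its limit along a segment coming from its domain [13, Corollary 7.5.1]. Applied to $\Pi_\tau+H[\cdot]$, this shows the following. If $z$ is an endpoint of an open segment lying in a hole, then $\Pi_\tau(z)$ is independent of $\tau$, and so

$$\Psi(z)\in\{m,+\infty\}.\tag{13}$$

If $F\equiv-\infty$, then $m=-\infty$ and $\Omega=C$ is connected. It is not a hole, since (13) would give $\Psi=+\infty$ on $\overline C\supseteq D$. Steps 1 and 2 yield case a) of Definition 2.4.

Now let $F\in\Gamma_0(\mathbb R^n)$, and let $z\notin C$ satisfy $F(z)<\Psi(z)$. Then $z\in\operatorname{dom}F\subseteq\overline C$. Approach $z$ along a segment in $C$. Points outside $\Omega$ cannot accumulate at $z$ on this segment, since lower semicontinuity would then give $\Psi(z)\le F(z)$. So a final part of the segment lies in one component $W$ of $\Omega$, and $F(z)=m$. This component is a hole, because $\Psi\le m$ on the boundary of a hill. By (13), $\Psi(z)=+\infty$.

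We have shown that $\Psi$ differs from $F$ only at points where $F=m$. Each such point lies in a hill or satisfies $\Psi=+\infty$. This is case b). ∎

### 5.2 Consequences for restoration problems

**Corollary 5.2.** *Let $\Psi$ be proper and lsc, and let $\operatorname{argmin}\Psi$ be nonempty and convex. If $\Psi$ is not convex, the inadmissible weights form an open dense set. For each of them, (E1)–(E3) fail for a nonempty open set of data $b$.*

*Proof.* For fixed $\tau$, the value $v_\Phi(\tau)$ is continuous in $\Phi$. So failure of (E3) is an open condition in $(H,b)$. It remains to show that $\Psi$ is convex if the admissible weights have an interior point. As before we may assume $\operatorname{aff}D=\mathbb R^n$.

Suppose that some $Z(\Phi,\tau)$ with $\Phi\in\mathcal Q$ has a chord $[x,y]$. By Theorem 3.1 it lies in a chord of $Z(\Phi,\tau')$ for every $\tau'\in(m,\tau)$. The endpoints stay bounded, since $v_\Phi\le\Phi(x_0)$ for $x_0\in\operatorname{argmin}\Psi$. Letting $\tau'\downarrow m$ places $[x,y]$ in a chord of the convex set $\operatorname{argmin}\Psi$. Its midpoint is then feasible and has a smaller value of $\Phi$ than $x$, a contradiction.

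So there are no chords, and Lemmas 4.1 iv) and 4.2 give $\Omega=\emptyset$. Step 3 of the preceding proof now shows that $\Psi=F$. ∎

The map $A\mapsto A^TA$ is continuous and open on the injective matrices of a given size. The corollary thus also holds for an open dense set of injective operators $A$ in the data term $\|Ax-b\|_2^2$.

It covers $\sum_i|x_i|^p$ for $0<p<1$, the $\ell_0$ term and the rank. It also covers every nonconvex function $\sum_i\varphi(|\nabla x|_i)$, where $\nabla$ is a discrete gradient and $\varphi$ is lsc with $\varphi(0)=0<\varphi(t)$ for $t>0$. In each case $\operatorname{argmin}\Psi$ is a subspace.

We further obtain a converse to the setting of [6, 7]. A finite, nonnegative, lsc and absolutely homogeneous function whose zero set is a subspace has a nonempty open set of admissible weights if and only if it is a seminorm.

**Example 5.3.** One admissible weight does not suffice. The function

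$$\Psi(x)=|x_1|+|x_2|+\min\{|x_1|,|x_2|\}$$

has a unique minimizer. It is not convex, since $\Psi(1,0)=\Psi(0,1)=1<\Psi(\frac12,\frac12)$. Nevertheless the identity is admissible. By symmetry we may take $b_1\ge b_2\ge0$. Taking absolute values and sorting the coordinates of $x$ preserves $\Psi$ and does not increase $\|x-b\|_2$. The constrained problem thus reduces to the cone $x_1\ge x_2\ge0$, on which $\Psi$ is linear. So (E3) holds.

Finally, let $X$ be a topological space and let $R:X\to\mathbb R\cup\{+\infty\}$ be proper with closed compact level sets. This is lower semicontinuity together with coercivity in the topological sense of [6, Chapter 2]. Let $T:X\to\mathbb R^n$ be continuous on these level sets. Conditions (E1)–(E3) make sense for the data term $H[T(\cdot)-b]$ and the regularizer $R$. The proof of Lemma 2.1 applies unchanged.

**Corollary 5.4.** *In this setting assume that $T(\operatorname{argmin}R)$ is convex, as it is when $R$ has a unique minimizer. The following are equivalent:*

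i) *The discrepancy condition (E2) holds for all $b\in\mathbb R^n$ and all $H$ in a nonempty open set of weights.*

ii) *Conditions (E1)–(E3) hold for all $b$ and all weights.*

iii) *The function $\Psi(y):=\inf\{R(x):T(x)=y\}$ is convex on $\mathbb R^n$.*

*Proof.* By compactness $R$ has a minimizer, and the infimum defining $\Psi(y)$ is attained whenever it is finite. Hence $\operatorname{lev}_\tau\Psi=T(\operatorname{lev}_\tau R)$ is compact. So $\Psi$ is proper and lsc, and $\operatorname{argmin}\Psi=T(\operatorname{argmin}R)$ is nonempty and convex. The constrained problems for $(\Phi\circ T,R)$ and $(\Phi,\Psi)$ have the same value function. Thus i) ⇒ iii) follows from Corollary 5.2 and iii) ⇒ ii) from Proposition 2.6. The implication ii) ⇒ i) is clear. ∎

In particular, i) fails whenever the set $T(\operatorname{dom}R)$ of exact data is not convex.

## Appendix: Elaborated details

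**Detail 1 (Danskin's formula).** Let $g$ be proper, lsc and bounded below. For a data term $p$ put $\omega(p):=\min(p+g)$. Data terms are locally uniformly coercive. Hence minimizers exist and are locally bounded as $p$ varies. The function $\omega$ is finite and concave, thus continuous, and the map $p\mapsto\operatorname{argmin}(p+g)$ has a closed graph. For $r\in\mathcal P$,

$$\omega(p+\varepsilon r)=\omega(p)+\varepsilon\min_{\operatorname{argmin}(p+g)}r+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

The upper bound follows by inserting minimizers of $p+g$. For the lower bound let $z_\varepsilon$ minimize $p+\varepsilon r+g$. Then $\omega(p+\varepsilon r)\ge\omega(p)+\varepsilon r(z_\varepsilon)$, and all cluster points of $z_\varepsilon$ minimize $p+g$.

**Detail 2.** In Section 3.4 let $\Phi_j\to\Phi$ and $0<\lambda_j\to\lambda$, and let $K$ be a closed set containing $x$ or $y$. Then $\min_K(\Phi_j+\lambda_j\Psi)\to\min(\Phi+g)$. Moreover, the minimizers $z_j$ are bounded and accumulate only in $K\cap\{x,y\}$.

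Indeed, comparison with $x$ or $y$ bounds the upper limit of the minimal values by $\min(\Phi+g)$. As $\Psi\ge0$, the $z_j$ are bounded. Along a subsequence converging to $z$ we have $\liminf\lambda_j\Psi(z_j)\ge g(z)$. Both assertions follow.

**Detail 3.** Let $k:\mathcal H\to(0,+\infty)$ and a symmetric matrix $B$ satisfy (11) for all $H\in\mathcal H$. Then $1/k(H)$ is the largest eigenvalue of $H^{-1/2}BH^{-1/2}$. By scaling, choose $H_*\in\mathcal H$ with $k(H_*)=1$, and let $u_*$ be a unit vector in the kernel of $H_*-B$.

For a unit vector $u$ near $u_*$ choose a rotation $O$ near the identity with $Ou_*=u$. For small $\varepsilon\ge0$ the matrix

$$H_\varepsilon:=B+O(H_*-B)O^T+\varepsilon(\mathrm{Id}-uu^T)$$

belongs to $\mathcal H$. Since $H_\varepsilon-B$ is positive semidefinite and annihilates $u$, we have $k(H_\varepsilon)=1$. For $\varepsilon>0$ the kernel is exactly $\mathbb Ru$. The largest eigenvalue is then simple, so $k$ is differentiable at $H_\varepsilon$. These vectors $u$ span $\mathbb R^n$.

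Suppose that $B'$ also satisfies (11) with the same $k$. For $\varepsilon>0$, the singular matrix $H_\varepsilon-B'$ is the sum of the positive semidefinite matrices $H_0-B'$ and $\varepsilon(\mathrm{Id}-uu^T)$. Its kernel must be $\mathbb Ru$. Thus $B'u=H_\varepsilon u=Bu$ for all these $u$, and $B'=B$.

**Detail 4.** In suitable affine coordinates, some of which may not appear, a polynomial $Q\in\mathcal P$ has the form

$$Q=\gamma+\|\xi\|_2^2-\|\eta\|_2^2\qquad\text{or}\qquad Q=\zeta+\|\xi\|_2^2-\|\eta\|_2^2,$$

where $\gamma$ is a constant and $\zeta$ is a coordinate. In the second case $\{Q>s\}$ is a strict epigraph and is connected. In the first case it deforms onto its part with $\eta=0$. It is therefore connected or empty, unless $\xi$ is one dimensional and $s\ge\gamma$. In that case it has two components, distinguished by the sign of $\xi$.
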